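# Optimal estimation of the maximal Sharpe ratio without short sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the largest squared Sharpe ratio of a long-only portfolio from $n$ Gaussian observations on $p$ assets. When short sales are allowed, de-biasing is known to improve the error $p/n$ of the in-sample optimum to $\sqrt p/n$. We show that a ban on short sales removes this gain. If the variances are bounded above, the smallest eigenvalue is bounded below and the optimal portfolio holds at most $s$ assets, the minimax rate is $n^{-1/2}+1\wedge\{s\log(ep/s)/n\}$ for all $2\le s\le p$. The in-sample optimum attains it. If the largest eigenvalue is also bounded, de-biasing helps again, but for $p\lesssim n$ the optimal rate is $n^{-1/2}+(p/n)\exp\{-\Theta(\log^*p)\}$, where $\log^*$ is the iterated logarithm. In that model, consistent estimation is possible exactly when $p/n$ grows more slowly than every iterate of $\log n$.

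## 1 Introduction

For excess returns with mean $\mu$ and covariance matrix $\Sigma$, the largest squared Sharpe ratio is $\theta=\mu^T\Sigma^{-1}\mu$. In high dimensions its sample version is severely biased. Corrections for this bias have been developed in portfolio theory (El Karoui, 2010; Hong et al., 2026), and for the analogous explained variance in regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

Fan, Weng and Zhou (2019) gave a minimax theory for $\theta$ when the optimal portfolio has $s$ nonzero weights. Apart from a parametric term, their rate is $s\log p/n$ for $s$ well below $\sqrt p$. It is $\sqrt p/n$ for $s\gtrsim\sqrt p$ and $\limsup p/n<1$. This extends the elbow found by Collier et al. (2017) for quadratic functionals. It means that the value of the best portfolio can be measured with much less data than is needed to find that portfolio.

These results allow unlimited short positions. Real portfolios are constrained, and constraints are a principal reason why they are sparse (Jagannathan and Ma, 2003; Brodie et al., 2009; Fan et al., 2012). The empirical study of Fan, Weng and Zhou itself caps short positions. We therefore ask whether the value is still easier to estimate than the portfolio under the most basic constraint, nonnegativity of the weights.

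We answer this question in two parameter spaces, with no restriction on the relation between $n$ and $p$.

1. Under the covariance assumptions of Fan, Weng and Zhou, no estimator improves on the in-sample optimum by more than a constant factor, at any sparsity. For example, when $p=n/2$, the unconstrained value can be estimated at rate $n^{-1/2}$, while the long-only value cannot be estimated consistently.
2. If the spectrum of $\Sigma$ is bounded, the term $p/n$ can be improved by an unbounded factor. The best possible factor is $\exp\{\Theta(\log^*p)\}$.

The closest earlier results concern non-smooth additive functionals. For these, polynomial approximation typically gains a power of $\log p$ over the plug-in estimator (Lepski et al., 1999; Cai and Low, 2011; Collier et al., 2020). When $\Sigma=I$, our functional is the squared distance to an orthant. For that case Blanchard et al. (2018, Theorem 3.6), following Juditsky and Nemirovski (2002), proved a lower bound of order $p/(n\log^3p)$, and the plug-in upper bound is $p/n$. Lower bounds with no logarithmic loss are known for specially constructed functionals in smoothness classes (Koltchinskii and Zhilova, 2021). Our functional is the value of a convex quadratic program with only $p$ constraints. Its rates come from correlations between assets and cannot be seen with independent coordinates.

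Section 2 defines the problem and gives two examples. Section 3 states the results, and Section 4 proves them.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|w\|_\Sigma^2=w^T\Sigma w$, and $\|w\|_0$ for the number of nonzero entries. Inequalities between vectors and the parts $x_\pm=\max(\pm x,0)$ are coordinatewise. For laws, $\|P-P'\|_1$ is twice the total variation distance. The $k$-fold iterates of $\log$ and $\exp$ are $\log^{(k)}$ and $\exp^{(k)}$, and $\log^*p=\min\{k\ge0:\log^{(k)}p\le1\}$. Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $c_L,c_U$ below, and on $\tau$ when it is declared fixed. The expression $e^{-\Theta(x)}$ denotes a quantity between $ce^{-Cx}$ and $Ce^{-cx}$. The letter $Z$ denotes a standard Gaussian variable or vector.

## 2 Preliminaries and examples

Let $x_1,\dots,x_n$, $n\ge2$, be independent $N(\mu,\Sigma)$ vectors in $\mathbb R^p$, with both parameters unknown. Define
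$$
\theta_+=\theta_+(\mu,\Sigma)=\max_{w\ge0}Q(w),\qquad Q(w)=2\mu^Tw-w^T\Sigma w,
$$
and let $\alpha$ be the unique maximizer. The optimality conditions are $\Sigma\alpha-\mu\ge0$ and $\alpha^T(\Sigma\alpha-\mu)=0$. Hence $\theta_+=\|\alpha\|_\Sigma^2$, and for every $w\ge0$,
$$
\theta_+-Q(w)=\|w-\alpha\|_\Sigma^2+2w^T(\Sigma\alpha-\mu)\ \ge\ \|w-\alpha\|_\Sigma^2. \tag{2.1}
$$

Fix $0<c_L<c_U$. For $\tau>0$ we consider the spaces
$$
\begin{aligned}
\mathcal H_+(s,\tau)&=\{(\mu,\Sigma):\ \|\alpha\|_0\le s,\ \theta_+\le\tau,\ \Sigma\succeq c_LI,\ \max_j\Sigma_{jj}\le c_U\},\\
\mathcal B_+(\tau)&=\{(\mu,\Sigma):\ \theta_+\le\tau,\ c_LI\preceq\Sigma\preceq c_UI\}.
\end{aligned}
$$
The first is the space of Fan, Weng and Zhou, with the long-only optimum in place of $\Sigma^{-1}\mu$. The minimax risk over a space $\mathcal P$ is
$$
\mathcal R(\mathcal P)=\inf_{\hat\theta}\sup_{(\mu,\Sigma)\in\mathcal P}\mathbb E|\hat\theta-\theta_+|.
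$$
Our bounds involve the two rates
$$
r_{\rm par}=\tau\wedge\frac{\tau+\sqrt\tau}{\sqrt n},\qquad r_s=\tau\wedge\frac{(1+\tau)\,s\log(ep/s)}{n}.
$$

### 2.1 Long-only mean-variance portfolios

Maximizing $Q$ along each ray gives
$$
\theta_+=\max_{w\ge0,\,w\ne0}\frac{(\mu^Tw)_+^2}{w^T\Sigma w}.
$$
Thus $\sqrt{\theta_+}$ is the best Sharpe ratio available without short sales, and $\alpha$ is the direction of the optimal portfolio.

### 2.2 Volatility bounds for discount factors

When short sales are prohibited, a stochastic discount factor $M$ with $\mathbb EM=1$ need only satisfy $\mathbb E(Mx)\le0$ (He and Modest, 1995; Luttmer, 1996). The smallest variance of such a factor is $\min_{\nu\ge\mu}\nu^T\Sigma^{-1}\nu$, which equals $\theta_+$ by quadratic programming duality. Our results therefore also give the minimax rates for the Hansen–Jagannathan bound with short-sale frictions.

## 3 Minimax estimation of the functional

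### 3.1 Optimal estimation over sparsity classes

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and the unbiased sample covariance matrix. The truncated in-sample optimum is
$$
\hat\theta_s=\tau\wedge\sup_{w\ge0,\ \|w\|_0\le s}\hat Q(w),\qquad \hat Q(w)=2\hat\mu^Tw-w^T\hat\Sigma w .
$$
For $s=p$ it is computed by a convex quadratic program. Its analysis is standard.

**Theorem 1.** *For all $1\le s\le p$ and $\tau>0$,*
$$
\sup_{\mathcal H_+(s,\tau)}\mathbb E|\hat\theta_s-\theta_+|\lesssim r_{\rm par}+r_s .
$$

Our first main result is that no bias correction improves this rate.

**Theorem 2.** *For all $2\le s\le p$ and $\tau>0$,*
$$
\mathcal R(\mathcal H_+(s,\tau))\gtrsim r_{\rm par}+r_s .
$$
*When $\tau\le1$, the lower bound $r_s$ holds for a single known covariance matrix.*

**Corollary 1.** *Fix $\tau$ and let $2\le s\le p$. Then*
$$
\mathcal R(\mathcal H_+(s,\tau))\asymp \frac1{\sqrt n}+\Big[1\wedge\frac{s\log(ep/s)}n\Big].
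$$
*Consistent estimation is possible if and only if $s\log(ep/s)=o(n)$. The parametric rate is attainable if and only if $s\log(ep/s)=O(\sqrt n)$.*

**Remark 1.** The rate has no elbow at $s=\sqrt p$ and no logarithmic gain at $s=p$. The cause is not ignorance of $\Sigma$. For known $\Sigma$, the estimator $\hat\mu^T\Sigma^{-1}\hat\mu-p/n$ is consistent for $\theta$ whenever $p=o(n^2)$, whereas $\theta_+$ still requires $p=o(n)$ in the worst case. The proof of Theorem 1 also shows that $s\log(ep/s)=o(n)$ suffices to find a nearly optimal portfolio. Estimating the value therefore needs as much data as finding the portfolio.

**Remark 2.** The lower bound extends to proportional trading costs. Fix $t>0$ and consider $\max_{w\in\mathbb R^p}\{Q(w)-2t\|w\|_1\}$. For $\tau\le1$, the parameters in the proof of Theorem 2 satisfy $\mu_j\ge-C\sqrt\tau$. Also $|(\Sigma\alpha)_j|\le\sqrt{c_U\tau}$. For small enough $\tau$ it follows that $0\le\Sigma\alpha-\mu\le2t\mathbf 1$. Then $\alpha$ satisfies the optimality conditions of the cost problem with mean $\mu+t\mathbf 1$, and the value of that problem is $\theta_+$. So the lower bound in Corollary 1 holds for the value net of costs, over the corresponding parameter space and with a constant that also depends on $t$.

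### 3.2 Optimal estimation under a bounded spectrum

We now consider $\mathcal B_+(\tau)$. Put
$$
\Lambda=1\vee\frac{(1+\tau)p}{n\tau},\qquad \ell=\min\{k\ge0:\log^{(k)}p\le\Lambda\}.
$$
Then $r_p=(1+\tau)p/(n\Lambda)$ and $\ell\le\log^*p$, with equality when $\Lambda=1$.

Our estimator is based on projected gradient ascent. After scaling so that $c_U=1$, the iteration $w\mapsto(\mu+(I-\Sigma)w)_+$ converges geometrically to $\alpha$. We cannot run it, because $\mu$ and $\Sigma$ are unknown. We can, however, simulate an observation of each iterate in isotropic Gaussian noise, with very small bias. Each step exponentiates the noise level. A number of steps proportional to $\ell$ can be taken before the noise becomes too large to average out over $p$ coordinates. Section 4.4 gives the construction.

**Theorem 3.** *For all $n,p,\tau$ there is an estimator $\tilde\theta$ such that*
$$
\sup_{\mathcal B_+(\tau)}\mathbb E|\tilde\theta-\theta_+|\lesssim r_{\rm par}+r_p\,e^{-c\ell}.
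$$

The repeated exponentiation is unavoidable, however close $c_U/c_L$ is to one.

**Theorem 4.** *For all $n,p,\tau$,*
$$
\mathcal R(\mathcal B_+(\tau))\gtrsim r_{\rm par}+r_p\,e^{-C\ell}.
$$

**Corollary 2.** *Fix $\tau$ and let $p=p_n$.*

*(a) If $p\lesssim n$, then $\mathcal R(\mathcal B_+(\tau))\asymp n^{-1/2}+(p/n)\,e^{-\Theta(\log^*p)}$.*

*(b) The risk $\mathcal R(\mathcal B_+(\tau))$ tends to zero if and only if $p/n=o(\log^{(k)}n)$ for every fixed $k$.*

For (a), $\Lambda$ is bounded, so $\ell=\log^*p-O(1)$. For (b), both conditions hold along subsequences with $p/n\to0$. If $p/n$ is bounded away from zero, then $r_p\asymp1$ and $\Lambda\asymp p/n$. The risk then vanishes exactly when $\ell\to\infty$, that is, when for each $k$ we eventually have $\Lambda<\log^{(k)}p$. This condition and the stated one each force $\log p\sim\log n$, so they are equivalent.

**Remark 3.** If $p$ is proportional to $n$, the smallest sample size giving a small error $\varepsilon$ is a tower of exponentials of height $\asymp\log(1/\varepsilon)$. For the unconstrained functional with $p=n/2$, a sample size of order $\varepsilon^{-2}$ suffices.

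**Remark 4.** The exponents in Theorems 3 and 4 agree up to a constant factor, which we do not determine. All our results are worst-case statements for Gaussian data. The constants are not optimized, and $\tilde\theta$ is not intended for practical use.

## 4 Proof of the main results

Section 4.1 contains three lemmas. Sections 4.2–4.5 prove Theorems 1–4 in order. Section 4.6 states the classical facts that we use.

Rescaling the data changes neither $\theta_+$ nor the support of $\alpha$. For the lower bounds we therefore assume $c_L<1<c_U$. We fix $\kappa\in(0,1/4]$ with $c_L\le(1-\kappa)^4$ and $(1+\kappa)^4\le c_U$.

### 4.1 Technical lemmas

**Lemma 1.** *Let $m\hat\Sigma$ be Wishart with $m$ degrees of freedom and scale $\Sigma$. Fix $z$ and put $\hat b=z^T\hat\Sigma z/m$. On an extended probability space there are independent $\chi\sim\chi_m$ and $g\sim N(0,I)$, and a fixed unit vector $y$, such that*
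$$
\hat\Sigma z=\Sigma z+\hat b^{1/2}\Sigma^{1/2}g+\zeta\Sigma z,\qquad \hat b=\frac{\|z\|_\Sigma^2\chi^2}{m^2},\qquad \zeta=\frac{\chi^2-m-\chi\,y^Tg}{m}.
$$
*In particular, $\mathbb E\hat b=\|z\|_\Sigma^2/m$ and $\mathbb E\zeta^2=3/m$.*

*Proof.* Assume $z\ne0$. Write $m\hat\Sigma=\Sigma^{1/2}G^TG\Sigma^{1/2}$ with $G$ standard Gaussian. Set $y=\Sigma^{1/2}z/\|z\|_\Sigma$ and $\chi=\|Gy\|$. Since $G(I-yy^T)$ is independent of $Gy$, we can write $G^TGy=\chi^2y+\chi(I-yy^T)g$. Substitution gives the claim. ∎

The next lemma converts two priors into a risk bound. For $\tau>1$ we hide the signal in the covariances with one profitable asset, following Fan, Weng and Zhou.

**Lemma 2.** *Let $\Sigma_0$ and $b$ be a covariance matrix and a vector of dimension at most $p-1$. Let $\pi_0,\pi_1$ be laws of a vector $u\ge0$ of that dimension, and put $f=\theta_+(b+u,\Sigma_0)$. Suppose that for some $\Gamma,G,a>0$ and some $t$:*

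*(i) $\|u\|^2\le\Gamma$ and $f\le\Gamma$ almost surely under both laws;*

*(ii) $f\le t$ with probability at least $0.9$ under one law, and $f\ge t+G$ with probability at least $0.9$ under the other;*

*(iii) the two laws of $au+Z$ are at $L^1$ distance at most $0.2$.*

*Then*
$$
\mathcal R(\mathcal P)\gtrsim G\min\Big\{\frac\tau\Gamma,\ \frac{(1+\tau)a^2}{n}\Big\}
$$
*in each of the following cases:*

- *$\mathcal P=\mathcal H_+(s,\tau)$, $\Sigma_0\succeq I$ has diagonal at most $1+\kappa$, and the maximizer defining $f$ has at most $s-1$ nonzero entries;*
- *$\mathcal P=\mathcal B_+(\tau)$ and the spectrum of $\Sigma_0$ lies in $[(1-\kappa)^2,(1+\kappa)^2]$.*

*For $\tau\le1$ only one covariance matrix is used.*

*Proof.* In both cases $\Sigma_0\succeq I/4$. Unused assets are independent $N(0,1)$ and receive weight zero.

For $\tau\le1$, take mean $\lambda(b+u)$ and covariance $\Sigma_0$, with $\lambda^2=\min\{\tau/\Gamma,a^2/(4n)\}$. Then $\theta_+=\lambda^2f\le\tau$. A sufficient statistic for $u$ has law $N(u,\Sigma_0/(n\lambda^2))$. It can be obtained from $u+Z/a$ by adding noise, so the two mixtures are at total variation distance at most $0.1$.

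For $\tau>1$, put $\gamma^2=\min\{\kappa^2/\Gamma,a^2/(40n)\}$ and $\lambda=\gamma\sqrt{\tau/2}$. Let the return vector be
$$
\big(\sqrt{\tau/2}+g,\ \ \lambda b-\gamma gu+\Sigma_0^{1/2}Z\big),\qquad g\sim N(0,1).
$$
Its covariance is $J\,{\rm diag}(1,\Sigma_0)J^T$ with $\|J-I\|\le\kappa$, and the variances increase by at most $\kappa^2$. Thus the covariance conditions hold.

Given weights $w\ge0$ on the other assets, the best weight on the first asset is $\sqrt{\tau/2}+\gamma u^Tw>0$. The resulting objective is $\tau/2+2\lambda(b+u)^Tw-w^T\Sigma_0w$. So $\theta_+=\tau/2+\lambda^2f\le\tau$, and the support grows by one.

Given the observed $g_1,\dots,g_n$, a sufficient statistic for $u$ has law $N(u,\Sigma_0/(\gamma^2\sum g_i^2))$. Its covariance dominates $I/a^2$ if $\sum g_i^2\le10n$, which has probability at least $0.9$. The two mixtures are therefore at total variation distance at most $0.2$.

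In either case, every test between the mixtures has total error at least $0.8$. Threshold an estimator at the midpoint of the gap in (ii). Under one of the priors, its error must be at least $\lambda^2G/2$ with probability at least $0.3$. ∎

**Lemma 3.** *Let $(P_c)$ be a finite family of laws, all within $L^1$ distance $\eta$ of a law $P$. Let $(c_i)_{i\le d}$ and $(c_i')_{i\le d}$ be random index vectors with the same marginals on every set of at most $k$ coordinates. If $d\eta\le1$, then*
$$
\Big\|\mathbb E\bigotimes_iP_{c_i}-\mathbb E\bigotimes_iP_{c_i'}\Big\|_1\le\frac{4(d\eta)^{k+1}}{(k+1)!}.
$$

*Proof.* Write $P_c=P+(P_c-P)$ and expand both products. Terms with at most $k$ factors $P_c-P$ cancel in expectation. The remaining terms have total norm at most $2\sum_{j>k}\binom dj\eta^j$, which is at most the stated bound. ∎

### 4.2 Proof of Theorem 1

Put $k=s\log(ep/s)$. The error is always at most $\tau$, so we may assume $k\le c_1n$ for a small constant $c_1$. There are at most $e^{2k}$ supports of size $2s\wedge p$. By Theorem A and a union bound, with probability at least $1-Ce^{-cn}$,
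$$
d^T\hat\Sigma d\ge\tfrac12\|d\|_\Sigma^2\quad\text{whenever }\|d\|_0\le2s. \tag{4.1}
$$

Let $\xi=\hat\mu-\mu-(\hat\Sigma-\Sigma)\alpha$ and $W=\max\{\xi^Td:\|d\|_\Sigma\le1,\ \|d\|_0\le2s\}$. Lemma 1 gives
$$
\Sigma^{-1/2}\xi=Z/\sqrt n-\hat b^{1/2}g-\zeta\Sigma^{1/2}\alpha .
$$
The variable $W$ is the largest norm of the projections of this vector on at most $e^{2k}$ fixed subspaces of dimension at most $2s$. For $0\le t\le n$, we have $\hat b\lesssim\tau/n$ and $\zeta^2\lesssim(1+t)/n$ outside probability $Ce^{-t}$. A union bound for the projections of $Z$ and $g$ then gives
$$
\mathbb P\{W^2>C(1+\tau)(k+t)/n\}\le Ce^{-t},\qquad0\le t\le n. \tag{4.2}
$$

On the event (4.1), the supremum defining $\hat\theta_s$ is attained at some $\hat\alpha$. Put $d=\hat\alpha-\alpha$ and $D=\theta_+-Q(\hat\alpha)$. By (2.1),
$$
0\le\hat Q(\hat\alpha)-\hat Q(\alpha)=2\xi^Td-2\hat\alpha^T(\Sigma\alpha-\mu)-d^T\hat\Sigma d\le2W\sqrt D-D/2.
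$$
Consequently,
$$
D\le16W^2,\qquad0\le\hat Q(\hat\alpha)-\hat Q(\alpha)\le2W^2. \tag{4.3}
$$
For any fixed $w$, a variance calculation gives
$$
\mathbb E|\hat Q(w)-Q(w)|\lesssim(\|w\|_\Sigma+\|w\|_\Sigma^2)/\sqrt n. \tag{4.4}
$$
Combine (4.2), (4.3) and (4.4) with $w=\alpha$. The exceptional events contribute at most $C\tau e^{-cn}\lesssim r_{\rm par}$. ∎

### 4.3 Proof of Theorem 2

The parametric bound follows from two-point comparisons. Start with $\mu=\sqrt\tau e_1$ and $\Sigma=I$. Either decrease $\mu_1$ by $\sqrt\tau\wedge n^{-1/2}$, or increase $\Sigma_{11}$ by $\kappa/\sqrt n$. The Kullback–Leibler divergences are bounded, and $\theta_+$ changes by order $\tau\wedge\sqrt{\tau/n}$ and $\tau/\sqrt n$ respectively. Thus $\mathcal R\gtrsim r_{\rm par}$ in both parameter spaces.

For the term $r_s$, we hide a symbol by repeated secret sharing (Shamir, 1979), arranged as a concatenated code (Forney, 1966). We then build a covariance matrix whose portfolio problem decodes the symbol. The variables resemble those of linear programming decoding (Feldman et al., 2005). The losses at successive levels are summable, so no logarithm is lost.

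**Step 1: the priors.** Fix a power of two $q_0\ge44/\kappa$. Put $q_j=q_{j-1}^2$, and identify $\mathbb F_{q_j}$ with $\mathbb F_{q_{j-1}}^2$ as sets.

Consider a tree of height $L\ge1$ in which each node at height $j\ge1$ has $q_j^8$ children. Such a node has $N_j=\prod_{i=1}^jq_i^8$ leaves below it, and we set $N_0=1$. Assign to each of its children $v$ a point $\xi_v\in\mathbb F_{q_{j-1}}$, using all points equally often.

Each node has a set of *states*, and each state has a *label*.

- At a leaf, the states are the pairs $(c,i)\in\mathbb F_{q_0}\times\{1,\dots,k\}$, where $k=\lfloor p/s\rfloor$. The label is $c$.
- At height $j\ge1$, the states are the $q_j^2$ polynomials of degree at most three over $\mathbb F_{q_{j-1}}$. The label is the pair of coefficients of degrees two and three, viewed in $\mathbb F_{q_j}$.

Give the root a symbol, either $0$ or $1$. Recursively, a node $v$ with symbol $c_v$ draws its *true state* uniformly among the states with label $c_v$. An internal node with true state $g$ gives each child $v'$ the symbol $g(\xi_{v'})$. Let $u=(u_v)$ collect the indicator vectors of the true states of the leaves.

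Set $a^2=\epsilon_0\log(1+k)$ with $\epsilon_0=q_0^{-96}/4$. Let $P_{j,c}$ be the law of $au+Z$ on a subtree of height $j$ with symbol $c$. We claim that
$$
\|P_{j,c}-P_{j,0}\|_1\le q_j^{-48}. \tag{4.5}
$$
For $j=0$, the $\chi^2$-divergence of $P_{0,c}$ from $N(0,I)$ is $(e^{a^2}-1)/k\le\epsilon_0$, which gives (4.5). For $j\ge1$, the two lowest coefficients of the true state are independent and uniform. So the joint law of the symbols of any two children does not depend on $c$. Lemma 3 and induction bound the distance by $(q_j^8q_{j-1}^{-48})^3=q_j^{-48}$.

**Step 2: a quadratic cost.** Attach a variable $z_v(g)\ge0$ to each state $g$ of each node $v$. At the root, keep only the states with label $0$. Let $\bar z_v(c)$ be the total mass of $z_v$ on states with label $c$. If $v$ has parent $v^\uparrow$, put
$$
y_v(c)=\sum_{g:\ g(\xi_v)=c}z_{v^\uparrow}(g).
$$
Then $\|y_v\|_1=\|z_{v^\uparrow}\|_1$. Let $\mathcal C(z)$ be the sum over all nodes of the following nonnegative costs:
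$$
\begin{array}{ll}
\|z_v-u_v\|^2+2(\mathbf 1-u_v)^Tz_v+\kappa\|\bar z_v-y_v\|^2&\text{at a leaf},\\[3pt]
(N_j/q_j)\|z_v\|^2+N_jq_j^3\|\bar z_v-y_v\|^2&\text{at height }1\le j<L,\\[3pt]
(N_L/q_L)\|z_v\|^2+N_L(\|z_v\|_1-1)^2&\text{at the root}.
\end{array}
$$
Note that $\mathcal C(0)=2N_L$. If the root symbol is $0$, we may put unit mass on every true state. This gives
$$
\min\mathcal C\le N_L\sum_{j\ge1}q_j^{-1}\le N_L/q_0. \tag{4.6}
$$

**Step 3: properties of the minimizer.** For either root symbol, we show that the minimizer satisfies
$$
\|z_v\|_1\le3\ \text{ at internal nodes},\qquad\|\bar z_v-y_v\|_1\le2/q_j\ \text{ at heights }1\le j<L. \tag{4.7}
$$
Comparison with $z=0$ bounds the mass at the root by $1+\sqrt2$.

Suppose that $v$ has height $1\le j<L$ and $\|y_v\|_1\le3$. Change only the variables in its subtree. At each internal node $v'$ of the subtree, from the top down, put mass $y_{v'}(c)$ on one state with label $c$. At the leaves put zero. Costs outside the subtree do not change, and the cost of the subtree becomes at most
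$$
9N_j\sum_{i\ge1}q_i^{-1}+N_j(1+9\kappa)\le4N_j.
$$
By minimality, $N_jq_j^3\|\bar z_v-y_v\|^2\le4N_j$. The Cauchy–Schwarz inequality gives $\|\bar z_v-y_v\|_1\le2/q_j$. Since $1+\sqrt2+\sum_{j\ge1}2/q_j<3$, induction down the tree proves (4.7).

At a leaf, the derivative of $\mathcal C$ in any state other than the true one is at least $2-6\kappa>0$. Therefore only the true state of each leaf can carry mass. Minimizing over that mass shows that the cost of a leaf $v$ is at least
$$
\frac{\kappa}{1+\kappa}\,\{1-y_v(c_v)\}^2. \tag{4.8}
$$

Now let the root symbol be $1$. Write $t_j$ and $t_j'$ for the averages of $\bar z_v(c_v)$ and $y_v(c_v)$ over the nodes at height $j$. Then $t_L=0$. A polynomial with a wrong label agrees with the true state at no more than three points. Together with (4.7), this gives
$$
t_j'\le t_{j+1}+9/q_j\quad(0\le j<L),\qquad t_j\le t_j'+2/q_j\quad(1\le j<L).
$$
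Thus $t_0'\le22/q_0\le1/2$. By (4.8) and Jensen's inequality, $\min\mathcal C\ge\kappa N_L/5$. This exceeds the bound (4.6) by at least $\kappa N_L/6$.

**Step 4: the covariance matrix.** Each leaf variable becomes the weight of one asset. Each variable at height $j\ge1$ is represented by $q_j^5$ assets, through
$$
z_v(g)=(N_jq_j^4)^{-1/2}\sum_{i=1}^{q_j^5}w_{v,g,i}.
$$
Replace the term $(N_j/q_j)z_v(g)^2$ by $\sum_iw_{v,g,i}^2$. The second expression is at least the first, with equality for equal weights. So the minimum and the minimizing $z$ are unchanged. The cost now has the form
$$
2N_L-2(b+2u)^Tw+w^T\Sigma_0w,
$$
where $u$ is padded with zeros, and $b\ge-\mathbf 1$ and $\Sigma_0\succeq I$ are deterministic.

The diagonal entry of $\Sigma_0$ at a leaf is $1+\kappa$. At height $j\ge1$, the coefficient of $z_v(g)^2$ in the remaining costs of $v$ and its children is at most $2N_jq_j^3$. The diagonal entry is therefore at most $1+2/q_j\le1+\kappa$.

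The number of internal assets is at most $\sum_{j\ge1}(N_L/N_j)q_j^7\le N_L$. Hence the tree uses at most $2q_0kN_L$ assets, and the optimal portfolio holds at most $2N_L$ of them. Its value is $2N_L-\min\mathcal C$.

**Step 5: conclusion.** Put $s'=s/(4q_0)$. If $s'\ge N_1$, choose $L$ with $N_L\le s'<N_{L+1}$. Take $M=\lfloor s'/N_L\rfloor\le q_L^{16}$ independent trees with a common root symbol and a block diagonal covariance matrix. They use at most $p/2$ assets, of which at most $2s'\le s-1$ are held. By (4.5), the two laws of $au+Z$ are within $L^1$ distance $Mq_L^{-48}\le0.2$.

Apply Lemma 2 to the vector $2u$, with amplitude $a/2$, $\Gamma=4MN_L$ and $G=\kappa MN_L/6$. Since $MN_L\asymp s$ and $a^2\asymp\log(ep/s)$, the risk is at least $cr_s$.

If $s'<N_1$, then $s$ is bounded. Take $\Sigma_0=I_{p-1}$ and $b=0$, and compare $u=0$ with a uniformly random basis vector. For $a^2=\epsilon_0\log p$ the $\chi^2$-divergence is at most $\epsilon_0$. Lemma 2 with $\Gamma=G=1$ completes the proof. ∎

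### 4.4 Proof of Theorem 3

In this section we scale so that $c_U=1$. Put $A=I-\Sigma$, so that $\|A\|\le\rho:=1-c_L<1$.

Call a random vector a *$(v,\varepsilon)$-view* of a fixed $w\in\mathbb R^p$ if its law is within total variation distance $\varepsilon$ of the law of
$$
w+e+vZ,\qquad\text{where }e\text{ is independent of }Z\text{ and }\mathbb E\|e\|^2\le\varepsilon^2p.
$$
The law of $e$ may be unknown. The next two lemmas carry views through the two halves of a projected gradient step. In both, $v$ is at least a large absolute constant.

The first lemma uses band-limited deconvolution, as in Lepski et al. (1999). Lou et al. (2025) use signed kernels to transform a Gaussian mean approximately by a smooth function on a bounded set. Here the transformation is exact, at the price of a small random change in the mean. Exactness is what lets us apply it to $p$ coordinates with a noise level that does not depend on $p$.

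**Lemma 4.** *Let $\phi_1,\dots,\phi_p$ be 1-Lipschitz functions. There is a Markov kernel, depending only on $v$ and these functions, that turns every $(v,\varepsilon)$-view of $w$ into an $(e^{v^5},\varepsilon+C/v)$-view of $(\phi_j(w_j))_j$.*

*Proof.* Put $V=e^{v^5}$. For a 1-Lipschitz $\phi$, we construct a kernel that sends $X\sim N(h,v^2)$, for every $h$, exactly to the law of
$$
\Xi+VZ,\qquad\text{where }\Xi\text{ is independent of }Z\text{ and }\mathbb E\{\Xi-\phi(h)\}^2\le C/v^2. \tag{4.9}
$$
Applying these kernels independently to the coordinates, conditionally on $e$, proves the lemma.

Fix a symmetric Schwartz probability density $K$ whose Fourier transform $\hat K$ is supported in $[-1,1]$. Let $\tilde K$ have Fourier transform $\hat K(\omega/v)e^{v^2\omega^2/2}$. Write $\varphi_v$ for the $N(0,v^2)$ density and $\varphi=\varphi_1$. Then $\int\tilde K=1$, and $\tilde K*\varphi_v$ is the density of $U/v$ for $U\sim K$.

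The transform of $\tilde K$ is supported in $[-v,v]$. Its derivatives of order at most six are bounded by $v^Ce^{v^4/2}$. Hence
$$
S:=\int(1+|t|)^4|\tilde K(t)|\,dt\le e^{v^4}.
$$
Let $\nu_x$ be the image of the signed measure $\tilde K(t)\,dt$ under $t\mapsto\phi(x+t)$. Then $\mathbb E\nu_X$ is the law of $\phi(h+U/v)$, which is a probability measure.

We next add a small positive measure to $\nu_x$ so that its convolution with $\varphi_V$ is nonnegative. Put $y=\phi(x)+Vz$ and $\delta=\{\phi(x+t)-\phi(x)\}/V$. Then
$$
\varphi_V(y-\phi(x+t))=V^{-1}\varphi(z)e^{z\delta-\delta^2/2}.
$$
For $|t|\le V$ we have $|\delta|\le1$ and $|e^{z\delta-\delta^2/2}-1|\le|t|e^{2|z|}/V$. Also $\int_{|t|\le V}\tilde K\ge1/2$. So the part $|t|\le V$ contributes to $(\nu_x*\varphi_V)(y)$ at least
$$
\frac{\varphi(z)}V\Big(\frac12-\frac SVe^{2|z|}\Big)\ \ge\ -8e^{32}\Big(\frac SV\Big)^4\frac{\varphi(z-8)+\varphi(z+8)}V .
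$$
Here we used $1/2-r\ge-8r^4$ for $r\ge0$.

Let $\nu_x'$ be the image of $|\tilde K(t)|1_{|t|>V}\,dt$ under $t\mapsto\phi(x+t)$, plus an atom of mass $8e^{32}(S/V)^4$ at each of $\phi(x)\pm8V$. Then $(\nu_x+\nu_x')*\varphi_V\ge0$. The total mass $m_0\le CS^4/V^4$ of $\nu'_x$ does not depend on $x$. Therefore
$$
x\longmapsto\frac{(\nu_x+\nu_x')*\varphi_V}{1+m_0}
$$
is a Markov kernel. Its output has the form $\Xi+VZ$, where $\Xi$ has the probability law $(\mathbb E\nu_X+\mathbb E\nu_X')/(1+m_0)$. The second moment of $\nu_x'$ about $\phi(x)$ is at most $CS^4/V^2$. Thus
$$
\mathbb E\{\Xi-\phi(h)\}^2\le\mathbb EU^2/v^2+CS^4/V^2+2m_0v^2\le C/v^2 .\qquad∎
$$

The second lemma multiplies by the unknown matrix and cancels the resulting correlations in the noise. Brennan and Bresler (2020) reverse unknown correlations by a different device, based on inverse Wishart matrices.

**Lemma 5.** *Let $X$ be a $(v,\varepsilon)$-view of $w$, with $\varepsilon\le1$ and $p\vee\|w\|^2\le v^2m$. Suppose we also have $Y\sim N(\mu,\beta_0\Sigma)$ with known $\beta_0\le v^2$, and $3(m+1)$ vectors with law $N(0,\Sigma)$, all independent of each other and of $X$. Without knowing $\mu$, $\Sigma$ or $w$, we can generate a $(\sqrt2v^9,\varepsilon+C/v)$-view of $\mu+Aw$.*

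*Proof.* Randomization does not increase total variation distance, so we may assume $X=w+e+vZ$.

Given a query $z$ and a number $\beta$, form $\hat\Sigma$ and $\hat b$ as in Lemma 1 from $m$ unused vectors. With one more unused vector $x'$, put
$$
O_\beta(z)=z-\hat\Sigma z+(\beta^2-\hat b)_+^{1/2}x'.
$$
Condition on the past and on $\hat b$, and apply Lemma 1. On the event $\hat b\le\beta^2$,
$$
O_\beta(z)=Az+\beta\Sigma^{1/2}g-\zeta\Sigma z, \tag{4.10}
$$
where $g$ is standard Gaussian and independent of the past. (Off this event, define $g=\Sigma^{-1/2}x'$.) The event fails with probability at most $\mathbb E\|z\|^2/(m\beta^2)$. The remainder satisfies $\mathbb E\|\zeta\Sigma z\|^2\le3\mathbb E\|z\|^2/m$.

Put $b=\beta_0+v^6$ and $V=v^9$, and draw independent standard Gaussian vectors $U,U'$. Compute
$$
\begin{aligned}
H_0&=Y+O_{v^3}(X),\\
H_1&=bU+O_{v^8}\big(v^2O_{v^2}(U)-bU\big),\\
H&=H_0+VU-H_1/(2V)+VU'.
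\end{aligned}
$$
Lemma 1 gives $\mathbb E\|O_{v^2}(U)\|^2\le Cv^4p$. So for the three queries, $\mathbb E\|z\|^2/m$ is at most $Cv^4$, $v^2$ and $Cv^{14}$ respectively. Thus (4.10) holds for all three outside probability $C/v^2$.

The three remainders contribute to $H$ a vector of $L^2$ norm at most $Cv^2$. Conditioning on everything except $U'$ shows that deleting this vector changes the law of $H$ by at most $Cv^2/V$ in total variation.

Put $P=v^2A^2+b\Sigma$, so that $\|P\|\le3v^6$. With the remainders deleted,
$$
H_0=\mu+A(w+e)+\xi_0,\qquad H_1=PU+\xi_1 .
$$
Here $\xi_0\sim N(0,P)$, $\xi_1$ is centered Gaussian with covariance $P_1\preceq2v^{16}I$, and $e,\xi_0,\xi_1,U,U'$ are independent. The Gaussian noise in $H$ has covariance
$$
P+\Big(VI-\frac P{2V}\Big)^2+\frac{P_1}{4V^2}+V^2I=2V^2I+\frac{P^2+P_1}{4V^2}.
$$
The last matrix has trace at most $Cp/v^2$. We add the corresponding independent Gaussian component to the perturbation $Ae$. ∎

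We now construct the estimator. Since $\mathcal B_+(\tau)\subset\mathcal H_+(p,\tau)$, Theorem 1 covers bounded $\ell$. It also covers $\tau>pr_p$, because then $r_p^2\le\tau(1+\tau)/n$ and so $r_p\le r_{\rm par}$. We therefore assume that $\ell$ is large and $\tau\le pr_p$. In particular $n\ge p/\Lambda\ge p/\log p$. Split the sample into three nearly equal parts.

**Step 1: a pilot portfolio.** If $\Lambda=1$ and $p\le c_1n/4$, let $w_0$ maximize the sample objective of the first part over $w\ge0$, with $w_0=0$ if there is no maximizer. In all other cases $r_p\gtrsim\tau$, and we take $w_0=0$. By (4.1)–(4.3), outside probability $Ce^{-cp}$,
$$
D:=\theta_+-Q(w_0)\le C_0r_p. \tag{4.11}
$$
Our final estimator lies in $[0,\tau]$, so the exceptional event costs at most $Cpr_pe^{-cp}\lesssim r_pe^{-\ell}$.

Condition on a pilot satisfying (4.11). By (2.1), $\|w_0\|^2_\Sigma\lesssim\tau$. By (4.4), the second part estimates $Q(w_0)$ with error $O((\tau+\sqrt\tau)/\sqrt n)$. It remains to estimate $D$.

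**Step 2: a formula for $D$.** Divide $\mu$ and all portfolios by $\sigma=(r_p/p)^{1/2}$, leaving $\Sigma$ unchanged. In these units $D\le C_0p$. Define
$$
h_t=\mu+Aw_t,\qquad w_{t+1}=(h_t)_+,\qquad h_*=\mu+A\alpha .
$$
The optimality conditions give $(h_*)_+=\alpha$ and $(h_*)_-=\Sigma\alpha-\mu$. By contraction and (2.1),
$$
\|h_t-h_*\|\le\|w_t-\alpha\|\le C\rho^t\sqrt p. \tag{4.12}
$$
The functions $\psi_j(x)=\{(x_+-w_{0j})^2+2w_{0j}x_-\}^{1/2}$ are 1-Lipschitz. Put
$$
a_1=(\psi_j(h_{*j}))_j,\qquad a_2=(h_*)_+-w_0,\qquad a_3=h_*-h_0=Aa_2 .
$$
Then (2.1) reads
$$
D=a_1^Ta_1-a_2^Ta_3. \tag{4.13}
$$
By (4.12) and (4.13), all three vectors have squared norm $O(p)$.

**Step 3: simulating the iteration.** Put $L=\lfloor\ell/4\rfloor$ and $v_0=\Lambda e^\ell$. Divide the third part into $5(L+1)$ batches of size $13m$, with $m\asymp n/\ell$. Each batch supplies the inputs of Lemma 5. The mean of $m$ observations, divided by $\sigma$, gives $Y$ with $\beta_0=1/(m\sigma^2)\le n\Lambda/m$. Normalized differences of pairs give the centered vectors.

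We have $p\le n\Lambda$ and $\|w_t\|^2\lesssim\tau/\sigma^2\le n\Lambda$. So for large $\ell$, the size conditions of Lemma 5 hold for every $v\ge v_0$.

Start from $w_0+v_0Z$. Apply Lemma 5 and Lemma 4 alternately, with $\phi_j(x)=x_+$, until we have a view of $h_L$. Throughout, the error parameter is at most $C\ell e^{-\ell}\le1$. By (4.12), the result is also a view of $h_*$, with error parameter
$$
\varepsilon=C(\rho^L+\ell e^{-\ell}).
$$
One more application of Lemma 4 gives a view of $a_1$ or of $a_2$. Subtracting an independent view of $h_0$ instead gives a view of $a_3$.

One round raises the noise level from $v$ to at most $\exp^{(2)}(v)$. Since $e^x\ge e^5x$ for $x\ge8$, we have $v_0\le\exp^{(L)}(\Lambda)$ for large $\ell$. By the definition of $\ell$, the noise level after $L+1$ rounds is at most
$$
\exp^{(3L+2)}(\Lambda)\le\exp^{(\ell-2)}(\Lambda)<\log p .
$$

**Step 4: the estimator.** Five independent runs give independent views $X_1,X_1',X_2,X_3$ of $a_1,a_1,a_2,a_3$. Let $\hat D$ be $X_1^TX_1'-X_2^TX_3$, truncated to $[0,C_0p]$.

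Because of the truncation, replacing the views by their ideal versions costs $O(\varepsilon p)$. For the ideal versions, the perturbations change each inner product by $O(\varepsilon p)$ in expectation, and the Gaussian noise changes it by $O(\sqrt p\log^2p)$. Since $\ell\le\log^*p$, (4.13) gives
$$
\mathbb E|\hat D-D|\lesssim\varepsilon p+\sqrt p\log^2p\lesssim pe^{-c\ell}.
$$
In the original units, let $\tilde\theta$ be $\hat Q(w_0)+\sigma^2\hat D$, truncated to $[0,\tau]$, with $\hat Q$ computed from the second part. Its risk has the stated order. Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk. ∎

### 4.5 Proof of Theorem 4

The tree of Section 4.3 has unbounded eigenvalues, so a different construction is needed. Each of its levels loses a constant factor of the signal but hides the remainder exponentially better.

The basic ingredient is a pair of moment-matched priors obtained by duality, as in Lepski et al. (1999). Bogdanov et al. (2016) relate such pairs to secret sharing. For a power of two $B$, let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm B^{-1/2}$. Define
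$$
F(x)=B^{-1}\mathbf 1^T(Hx)_+ .
$$
The function $\sqrt BF$ is 1-Lipschitz and positively homogeneous, and $0\le F\le1$ on $[-1,1]^B$.

**Lemma 6.** *There are laws $\nu_+,\nu_-$ on $[-1,1]^B$ with equal moments of total degree at most $k=\lfloor B^{1/4}\rfloor$, such that $\int F\,d\nu_+-\int F\,d\nu_-\ge c_0:=0.008$.*

*Proof.* Let $P$ be a best uniform approximation to $F$ on the cube of degree at most $k$, with error $\delta\le1$. Then $|P|\le2$ on the cube. By Theorem B it suffices to show $2\delta\ge c_0$.

Put $t=0.1$ and $e(g)=\sin(tHg)$, coordinatewise. Let the entries of $g$ be independent, either all Rademacher or all standard Gaussian. In both cases $\mathbb E(Hg)_j^6\le15$. Since $|\sin x-x|\le|x|^3/6$ and $H^2=I$,
$$
|\mathbb EF(e(g))-t\,\mathbb E(g_1)_+|\le0.65\,t^3 .
$$
The two values of $\mathbb E(g_1)_+$ are $1/2$ and $(2\pi)^{-1/2}$, which differ by more than $0.1$.

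As a function of $g_i$, $P(e(g))$ is a trigonometric polynomial of degree at most $k$ in $tg_i/\sqrt B$. By Theorem C, its fourth derivative is bounded by $2t^4k^4/B^2\le2t^4/B$. Replace the Rademacher entries by Gaussian ones, one at a time. The first three moments agree, so by Taylor's formula $\mathbb EP(e(g))$ changes by at most $t^4/3$ in total. Hence $2\delta\ge0.1t-1.3t^3-t^4/3\ge c_0$. ∎

Fix $K=(16/c_0)^2$, an integer $R\ge64K/c_0^2$, and $0<\epsilon\le\kappa$ with $16\epsilon^2\le c_0/8$.

**Step 1: blocks.** A *block* consists of a square matrix $A$ whose nonzero rows are orthonormal, a unit vector $h$ with $Ah=0$, a vector $b$, and two laws $\pi_\pm$ of a zero-one vector $u$. Its covariance matrix is
$$
\Sigma_0=(I-\epsilon A)^T(I-\epsilon A),
$$
whose spectrum lies in $[(1-\kappa)^2,(1+\kappa)^2]$. Its value is $f=\theta_+(b+u,\Sigma_0)$. Its *output* is $o=h^T\alpha$, where $\alpha$ is the maximizer. Note that $o^2\le4f$. We require that, for some $\bar o$ and $\Delta>0$,
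$$
\mathbb E_\pm o=\bar o\pm\Delta,\qquad\mathbb E_\pm(o-\bar o)^2\le K\Delta^2. \tag{4.14}
$$
For an amplitude $a$ to be chosen, let $\eta$ be the $L^1$ distance between the two laws of $au+Z$.

The initial block has one asset, with $A=0$, $h=1$ and $b=0$. We take $u=1$ under $\pi_+$ and $u=0$ under $\pi_-$. This block has $\Delta=1/2$, $f\le1$ and $\eta\le a$.

**Step 2: combining blocks.** Take $BR$ copies of a block, indexed by $(j,r)$ with $j\le B$ and $r\le R$. Under the new prior $\pi'_\pm$, first draw $e\sim\nu_\pm$. Given $e$, draw independent signs $\varsigma_{jr}$ with means $e_j$, and then independent vectors $u_{jr}\sim\pi_{\varsigma_{jr}}$. The joint law of any $k$ signs depends only on the moments of $e$ of degree at most $k$. So Lemma 3 gives
$$
\eta'\le\frac4{(k+1)!}\le8\cdot2^{-B^{1/4}}\qquad\text{if }BR\eta\le1. \tag{4.15}
$$

Let $Q_{jr}$ be the objective of copy $(j,r)$, and put $x_j(w)=R^{-1/2}\sum_r(h^Tw_{jr}-\bar o)$. Add $B$ assets, with weights $v\ge0$, on which $u$ is zero. Define
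$$
Q'(w,v)=\sum_{j,r}Q_{jr}(w_{jr})-\|v-\epsilon Hx(w)\|^2+\epsilon^2BR\,\bar o^2 .
$$
Let $h'$ equal $B^{-1/2}\mathbf 1$ on the new assets and zero elsewhere.

We have $Q'(0,0)=0$. The linear part of $Hx(w)$ has orthonormal rows, which are orthogonal to the old rows because $Ah=0$. Thus $Q'$ has the form required of a block, with deterministic $A'$ and $b'$, and $A'h'=0$. The number of assets is multiplied by at most $2BR$. The same holds for any almost sure upper bound on $f$, because $o^2\le4f$ and $4\epsilon^2\le1$.

We now verify (4.14) for the new block. Let $w^0$ collect the separate maximizers of the copies, and let $(w^*,v^*)$ maximize $Q'$. Put $x^0=x(w^0)$, $x^*=x(w^*)$ and $\Delta_*=\sqrt{BR}\,\Delta$. Given $e$, the coordinate $x_j^0$ has mean $\sqrt R\Delta e_j$ and variance at most $K\Delta^2$. Therefore, under either prior,
$$
\|x^0-\sqrt R\Delta e\|_{L^2}\le\Delta_*\sqrt{K/R}\le c_0\Delta_*/8,\qquad\|x^0\|_{L^2}\le2\Delta_*. \tag{4.16}
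$$

Maximizing over $v$ gives $v^*=\epsilon(Hx^*)_+$ and leaves the convex penalty $\Psi(w)=\epsilon^2\|(Hx(w))_-\|^2$. By (2.1), the optimality of $w^*$ and the convexity of $\Psi$,
$$
\tfrac14\|w^*-w^0\|^2\le\Psi(w^0)-\Psi(w^*)\le2\epsilon^2\|x^0\|\,\|w^*-w^0\|.
$$
Hence $\|x^*-x^0\|\le8\epsilon^2\|x^0\|$. The new output is $o'=\epsilon\sqrt BF(x^*)$, so (4.16) gives
$$
\|o'-\epsilon\Delta_*F(e)\|_{L^2}\le\epsilon\Delta_*(c_0/8+16\epsilon^2)\le\epsilon\Delta_*c_0/4.
$$
By Lemma 6, it follows that
$$
\Delta'\ge(\epsilon c_0/4)\sqrt{BR}\,\Delta. \tag{4.17}
$$
Also $\|o'\|_{L^2}\le2\epsilon\Delta_*$ under both priors. Thus $\|o'-\bar o'\|_{L^2}\le4\epsilon\Delta_*\le\sqrt K\Delta'$, which proves (4.14).

**Step 3: the number of levels.** The bound $r_{\rm par}$ was proved in Section 4.3. For bounded $p$ we have $r_p\lesssim r_{\rm par}$, so we may assume that $p$ is large.

Fix a large constant $\lambda_*\ge2R$. Let $L\ge0$ be the least integer such that
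$$
\log^{(L)}p\le\max(e^{\lambda_*},\Lambda^{1/12}).
$$
Then $L\le\ell+1$, because $\log\Lambda$ is at most the right side. Put $\lambda_j=\log^{(L-j)}p$ for $0\le j\le L$, and $a=\lambda_0^{-6}$. Then $\lambda_0\ge\lambda_*$ and $a^2\gtrsim1/\Lambda$.

Apply Step 2 $L$ times. In passing from level $j$ to level $j+1$, use a power of two $B_j\in[\lambda_j^5,2\lambda_j^5]$. We claim that $\eta_j\le\lambda_j^{-6}$. This holds for $j=0$. If it holds for $j$, then $B_jR\eta_j\le1$, and for large $\lambda_*$ the bound (4.15) gives
$$
\eta_{j+1}\le8\cdot2^{-\lambda_j^{5/4}}\le e^{-6\lambda_j}=\lambda_{j+1}^{-6}.
$$
In particular $\eta_L\le p^{-6}$.

Put $N=\prod_{j<L}B_jR$. Since $B_jR\le\lambda_j^6$ and $\lambda_{j-1}^2\le\lambda_j$, we have $N\le(\log p)^{12}$. The final block has at most $2^LN$ assets and value at most $2^LN$. By (4.17), it has $\Delta^2\ge c^{L+1}N$.

**Step 4: from outputs to values.** Let $f_t$ be the value of the final block with $b$ replaced by $b+th$. By (2.1) and $\Sigma_0\succeq I/4$,
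$$
f_0+2to\le f_t\le f_0+2to+4t^2 .
$$
As $t$ moves from $0$ to $\Delta/2$, the difference $\mathbb E_+f_t-\mathbb E_-f_t$ therefore increases by at least $\Delta^2$. For one of these two values of $t$, the difference is at least $\Delta^2/2$ in absolute value. Fix that $t$. The same display gives $0\le f_t\le9\cdot2^LN$.

Take $M=\lfloor(p-1)/(2^LN)\rfloor\ge\sqrt p$ independent copies, all with the same prior and with a block diagonal covariance matrix. The two laws of $au+Z$ are within $L^1$ distance $p^{-5}$. The total value has standard deviation at most $9\cdot2^LN\sqrt M$. Since $L\le\log^*p+1$, this is $o(M\Delta^2)$ as $p\to\infty$, uniformly in $n$ and $\tau$.

By Chebyshev's inequality, Lemma 2 applies with $\Gamma=9p$ and $G=M\Delta^2/4\ge c^{L+1}p$. It gives
$$
\mathcal R(\mathcal B_+(\tau))\gtrsim c^{L+1}\min\Big\{\tau,\ \frac{(1+\tau)p}{n\Lambda}\Big\}\gtrsim r_p\,e^{-C\ell}.\qquad∎
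$$

### 4.6 Reference material

**Theorem A** (Davidson and Szarek, 2001, Theorem II.13). *Let $G$ be an $m\times d$ standard Gaussian matrix with $d\le m$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt d+t$ of $\sqrt m$.*

**Theorem B** (a consequence of the Hahn–Banach and Riesz theorems). *Let $F$ be continuous on a cube, at uniform distance $\delta$ from the polynomials of degree at most $k$. There are two laws on the cube, with equal moments up to degree $k$, under which the means of $F$ differ by $2\delta$.*

**Theorem C** (Bernstein's inequality). *A trigonometric polynomial $T$ of degree at most $k$ satisfies $\|T'\|_\infty\le k\|T\|_\infty$.*
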